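# OVERLAP IN HIGH DIMENSIONAL SAMPLES: HOW MANY COVARIATES CAN BE BALANCED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlap is assumed of a population, but weighting methods need it in the sample: the treated and control covariates must have intersecting convex hulls. We determine how many covariates the first kind of overlap guarantees for the second, with no assumption on the covariate distribution. Under strict overlap with bound $\eta$, the largest possible probability that $p$ covariates separate $n$ units is exactly the probability that $n$ tosses of an $\eta$-coin change face at most $p$ times. For arbitrary propensity scores $e_i$, the worst-case threshold is $m=2\sum_i e_i(1-e_i)$, and we find the Gaussian profile of the transition around it. This extends Cover's theorem from fair coins to all independent assignments. The same threshold holds for nonlinear balance equations. As a consequence, any $p$ covariates can with high probability be balanced exactly by weights in $[0,1]$ that leave about $m-p$ units at full weight.

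## 1. Introduction

D'Amour, Ding, Feller and Sekhon [6] study overlap along a growing sequence of covariates. They show that strict overlap caps the divergence between the treated and control populations and prevents any test from reliably telling them apart. Their results describe what the assumption costs, and they involve no sample size.

We ask what the assumption buys. An investigator accepts overlap in the population, draws $n$ units, and adds covariates one at a time. Eventually a hyperplane may separate the two arms, even in a randomized trial, and from then on no nonnegative weights balance the covariate means. How soon can this happen?

**Example 1 (Cosine Covariates).** Let $Z$ be uniform on $(0,1)$, let $X^{(k)}=\cos(k\pi Z)$, and treat each unit with probability $\eta$. The affine functions of the first $p$ covariates are the polynomials of degree at most $p$ in $\cos(\pi Z)$. So these covariates separate the sample exactly when the treatment indicators, sorted by $Z$, change value at most $p$ times. This first happens near $p=2\eta(1-\eta)n$.

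We show that Example 1 is the worst case under strict overlap, for every $n$ and $p$. When the propensity score varies, and even when it reaches 0 or 1, the constant $2\eta(1-\eta)$ is replaced by $2\mathrm E[e(1-e)]$. The governing quantity is therefore the large-sample error of the nearest-neighbor classifier [5], which can be almost twice the error of the optimal one.

The closest earlier work concerns linear separability. Cover [4] found the threshold $p=n/2$ for arbitrary points in general position with fair-coin labels. Candès and Sur [2] found the threshold for logistic labels and Gaussian covariates. Finite-sample results for Gaussian and other regular designs appear in [3, 10]. Hayakawa, Lyons and Oberhauser [8] allow arbitrary distributions, and their tail bound applies when the dimension is below $n$ times the error rate of the best linear classifier. Strict overlap guarantees that condition only up to $p\approx\eta n$. We know of no earlier sharp threshold that allows both arbitrary covariates and biased labels.

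Section 2 fixes notation. Section 3 gives the exact result under strict overlap, and Section 4 treats general propensity scores. Section 5 applies the results to weighting estimators, and Section 6 lists open questions. The longer proofs are in the appendices.

## 2. Framework and Preliminaries

### 2.1. Notation and Setup

As in [6], units are iid, each with a binary treatment $T$, potential outcomes $(Y(0),Y(1))$, and a covariate sequence $(X^{(k)})_{k>0}$. Write $e(X_{1:p})=P(T=1\mid X_{1:p})$, and let $e_\infty=P(T=1\mid X_{1:\infty})$ be the limiting propensity score.

We mostly condition on the covariates. Thus $n,p\ge1$, the points $x_1,\dots,x_n\in\mathbb R^p$ are arbitrary, and the $T_i$ are independent Bernoulli$(e_i)$. Put
$$s_i=2T_i-1,\qquad z_i=(1,x_i),\qquad v_i=e_i(1-e_i),\qquad m=2\sum_{i=1}^n v_i .$$
*Strict overlap with bound* $\eta\in(0,1/2]$ means that $\eta\le e_i\le1-\eta$ for all $i$.

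### 2.2. Overlap in the Sample

**Definition 1 (Separation).** The sample is *separated* if some $\beta$ satisfies $s_i\beta'z_i>0$ for all $i$. The *separating dimension* $D_n$ is the least $p\geq 1$, possibly infinite, for which $X_{1:p}$ separates the sample.

By Gordan's theorem, the sample is not separated if and only if there are *balancing weights*:
$$w\ge0,\qquad w\ne0,\qquad \sum_i s_iw_iz_i=0. \tag{1}$$
It will be useful to allow nonlinear equations as well. Let $\Sigma=\{u\in\mathbb R^n:\|u\|_1=1\}$.

**Definition 2 (Balance Equations).** A *system of $r$ balance equations* is a continuous map $f:\Sigma\to\mathbb R^r$ with $f(-u)=-f(u)$. It may depend on the covariates but not on $T$. It is *feasible* if $f(s_1w_1,\dots,s_nw_n)=0$ for some probability vector $w$.

Oddness says that exchanging the arms reverses the sign of each imbalance. Mean balance is the case $f(u)=\sum_i u_iz_i$, with $r=p+1$.

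## 3. Strict Overlap Upper Bounds Separation Probability

### 3.1. Separation Bound: Runs

Let $C_{n,\eta}$ be the number of changes of value in a sequence of $n$ independent Bernoulli$(\eta)$ variables.

**Theorem 1 (Exact Worst Case).** Under strict overlap with bound $\eta$, for all $x_1,\dots,x_n\in\mathbb R^p$,
$$P(\text{separated})\le P(C_{n,\eta}\le p).$$
Equality holds when every $e_i=\eta$ and the $x_i$ are distinct points on the moment curve $a\mapsto(a,a^2,\dots,a^p)$.

The proof is in Appendix A. For $\eta=1/2$, the variable $C_{n,\eta}$ is binomial and the bound is Cover's formula. For $n=10{,}000$ and $\eta=0.1$, it has mean about 1800 and standard deviation about 51.

### 3.2. Application: A Test of Strict Overlap

Averaging over the covariates gives the following.

**Corollary 1.** If $\eta\le e_\infty\le1-\eta$ almost surely, then $P(D_n\le p)\le P(C_{n,\eta}\le p)$ for all $n,p\ge1$. Example 1 attains equality.

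Hence the distribution function of $C_{n,\eta}$, evaluated at $D_n$, is a valid finite-sample $p$-value for strict overlap, provided the covariates are ordered in advance. It requires only linear programming, and by Example 1 its critical values cannot be improved.

## 4. Average Overlap Lower Bounds Separating Dimension

Theorem 1 is controlled by the most extreme propensity score, and [6] gives good reason to expect extreme scores in high dimensions. We now drop strict overlap altogether.

### 4.1. Separation Bound: Arbitrary Propensity Scores

**Theorem 2 (Feasibility).** Let $e_1,\dots,e_n\in[0,1]$ and $d\ge0$. If
$$r\le m-4m^{1/3}-3-d,$$
then any given system of $r$ balance equations is feasible with probability at least $1-\exp\{-d^2/(4m)\}$.

The threshold $m$ is sharp already for linear equations, and we can identify the whole transition. Let $\Psi_p(e)$ be the maximum of $P(\text{separated})$ over $x_1,\dots,x_n\in\mathbb R^p$, and let $\Phi$ be the standard normal distribution function.

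**Theorem 3 (Sharp Transition).** Put $V=4\sum_iv_i(1-3v_i)$. There is an absolute constant $c_0$ such that, for all $n$, $p$ and $e$ with $m>0$,
$$\left|\Psi_p(e)-\Phi\!\left(\frac{p-m}{\sqrt V}\right)\right|\le c_0\,m^{-1/6}.$$

The main step in both proofs is to show that groups of units with different propensity scores contribute additively to the number of equations that can be solved. This is not automatic, because every equation may involve every group. Appendix B proves the additivity, and Appendix C deduces the theorems.

### 4.2. Application: Covariate Sequences

**Corollary 2.** Let $\kappa=2\mathrm E[e_\infty(1-e_\infty)]$. For every covariate sequence,
$$\liminf_{n\to\infty}D_n/n\ge\kappa\quad\text{almost surely.}$$
For every distribution of $e_\infty$, there is a sequence of bounded, uncorrelated covariates for which $D_n/n\to\kappa$ almost surely.

**Remark 1.** Let $P_0,P_1$ be the laws of the whole covariate sequence in the two arms, and let $\alpha=P(T=1)\in(0,1)$. Two applications of Jensen's inequality give
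$$\kappa\ge2\alpha(1-\alpha)\Big(\int\sqrt{dP_0\,dP_1}\Big)^2\ge2\alpha(1-\alpha)\exp\{-KL(P_0\|P_1)\}.$$
So a number of covariates proportional to $n$ can be balanced whenever $P_0$ and $P_1$ are not mutually singular. A divergence bound of the kind derived in [6] supplies an explicit proportion.

### 4.3. Limits of the Bounds

Particular covariate distributions can do better than the worst case. With constant propensity score $0.1$, Gaussian covariates separate at $p/n\approx0.255$ [2], whereas $\kappa=0.18$. The bound of [8] can also be the stronger one when treatment is predictable but not linearly predictable.

Both arms must be allowed to carry weights. If one $x_i$ is a sufficiently extreme outlier and that unit is treated, then no weighting of the controls matches the unweighted treated mean, even for $p=1$.

## 5. Implications for High-Dimensional Estimators

Balancing weights are of little use if they concentrate on a few units. The nonlinear form of Theorem 2 rules this out without any moment condition.

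**Theorem 4 (Bounded Weights).** Let $\ell\ge1$ be an integer and $d\ge 0$, with $p+\ell\le m-4m^{1/3}-3-d$. With probability at least $1-\exp\{-d^2/(4m)\}$, there are balancing weights $w\in[0,1]^n$ of which at least $\ell$ equal 1.

*Proof.* For $u\in\Sigma$, let $c(u)$ be the $\ell$th largest of the $|u_i|$, and set $\tilde u_i=\operatorname{sign}(u_i)(|u_i|-c(u))_+$. The map $u\mapsto\tilde u$ is odd and continuous, and $\tilde u$ has at most $\ell-1$ nonzero entries. Apply Theorem 2 to the $p+\ell$ equations
$$\sum_iu_iz_i=0,\qquad \sum_i i^{\,j}\tilde u_i=0\quad(0\le j\le\ell-2).$$
By the Vandermonde determinant, any solution has $\tilde u=0$. Thus at least $\ell$ of the $|u_i|$ are maximal. Take $w_i=|u_i|/\|u\|_\infty$. □

Now let $w$ maximize $W=\sum_iw_i$ over balancing weights in $[0,1]^n$, which is a linear program. Define
$$\hat\tau=\frac2W\sum_is_iw_iY_i^{obs}.$$

**Corollary 3.** Assume unconfoundedness given $X_{1:p}$, that $\mathrm E[Y(0)\mid X_{1:p}]$ is affine, and that the conditional outcome variances are at most $\sigma^2$. Condition on covariates and treatments for which the conclusion of Theorem 4 holds. Then $\hat\tau$ is unbiased for a convex combination of the treated units' conditional average effects, and its variance is at most $4\sigma^2/\ell$.

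*Proof.* By (1), each arm has total weight $W/2$ and the affine term cancels. The variance is at most $4\sigma^2\sum_i w_i^2/W^2\le4\sigma^2/W$, and $W\ge\ell$. □

If $p/n\to c<\kappa$, the variance is therefore at most $(4+o(1))\sigma^2/\{n(\kappa-c)\}$ with high probability. At $c=0$, this is twice the large-sample variance of overlap weighting [11] under homoskedasticity.

The results also apply to propensity score estimation. For $n>p$ points in general position, the logistic maximum likelihood estimate exists exactly when the sample is not separated [1]. Theorem 2 therefore guarantees its existence with high probability up to $p\approx m$, whether or not the logistic model is correct.

## 6. Discussion and Future Work

Up to lower-order terms, a unit with propensity score $e$ pays for $2e(1-e)$ balance equations. The total can be spent on covariates or on spreading the weights.

Two questions remain. First, for unequal propensity scores we show that the sorted moment curve is the worst design only up to an error $O(m^{-1/6})$ in probability. We do not know the exact maximizer. Second, the proof uses the symmetry between two arms throughout, and the threshold for three or more treatments is open.

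## APPENDIX A: PROOF OF THEOREM 1

We use McMullen's upper bound theorem [12]: the convex hull of $N$ points in general position in $\mathbb R^p$ has no more faces of any dimension than the convex hull of $N$ points on the moment curve. Combining it with random subsets is an idea of Clarkson and Shor [15]; see also [16].

We prove the bound for arbitrary vectors $z_i\in\mathbb R^{p+1}$. The separation probability is affine in each $e_i$, so we may assume $e_i\in\{\eta,1-\eta\}$. Replacing $(z_i,T_i)$ by $(-z_i,1-T_i)$ where needed, we may assume every $e_i=\eta$. Separation survives small perturbations, so we may also assume that any $p+1$ or fewer of the $z_i$ are linearly independent.

Generate $T$ in two stages. Put each unit in a set $R$ independently with probability $1-2\eta$. Set $T_i=0$ on $R$, and toss fair coins elsewhere. Then
$$P(\text{separated})=\sum_R(1-2\eta)^{|R|}\eta^{\,n-|R|}N_R,$$
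where $N_R$ is the number of regions into which the hyperplanes $z_i^\perp$, $i\notin R$, cut the open cone $O_R=\{\beta:\beta'z_i<0\text{ for }i\in R\}$.

By Cover's formula [4], $N_\emptyset=2\sum_{j\le p}\binom{n-1}{j}$ does not depend on the configuration. For $R\neq\emptyset$, write $L_S=\bigcap_{i\in S}z_i^\perp$. We claim that
$$N_R=\#\{S\subseteq R^c:\ O_R\cap L_S\ne\emptyset\}.\tag{2}$$
Since $0\notin O_R$, a subspace $L_S$ that meets $O_R$ has $|S|\le p$ and lies in no further hyperplane $z_j^\perp$. Adding $z_j^\perp$ to an arrangement inside $O_R\cap L_S$ therefore increases the number of regions by the number of regions inside $O_R\cap L_{S\cup\{j\}}$. Induction on the number of hyperplanes gives (2).

Writing $U=R\cup S$, we obtain
$$P(\text{separated})=\eta^nN_\emptyset+\sum_U\sum_{j<|U|}(1-2\eta)^{|U|-j}\eta^{\,n-|U|+j}F_j(U).\tag{3}$$
Here $F_j(U)$ counts the $j$-subsets $S\subset U$ for which some $\beta$ has $\beta'z_i=0$ on $S$ and $\beta'z_i<0$ on $U\setminus S$.

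Suppose such a pair $(S,\beta)$ exists. The vectors indexed by $S$ are independent, so a perturbation of $\beta$ is negative on all of $U$. After positive rescaling, the $z_i$ with $i\in U$ are then points in general position in a $p$-dimensional affine space. The number $F_j(U)$ counts the proper faces of their convex hull that have $j$ vertices.

The moment curve thus maximizes every term of (3) simultaneously. On that curve, separation means that a polynomial of degree at most $p$ has the signs $s_i$ at the given ordered points. This happens exactly when the signs change at most $p$ times. □

## APPENDIX B: ADDITIVITY OVER GROUPS

Call a run of ones in a binary sequence *enclosed* if it has a zero on each side.

**Proposition 1.** Partition the units into groups, where group $g$ has $n_g$ units with common propensity score $q_g\in[0,1/2]$. Let the $K_g$ be independent, with $K_g$ the number of enclosed runs in $n_g$ independent Bernoulli$(q_g)$ trials. For any system $f$ of $r$ balance equations,
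$$P(f\text{ is infeasible})\le P\Big(2\sum_gK_g\le r\Big).$$

Both sides are polynomials in the $q_g$, so we may assume $0<q_g<1/2$. Put $\rho_g=q_g/(1-q_g)$.

### B.1. From Assignments to Set Systems

For $U\subseteq\{1,\dots,n\}$, let $\Delta_U$ consist of the sets $S\subseteq U$ with the following property: $f(u)\neq0$ whenever $u\in\Sigma$ is supported in $U$ and all its positive coordinates lie in $S$. This family is closed under taking subsets.

**Lemma 1.** Include each unit of group $g$ in $U$ independently with probability $1-q_g$. Given $U$, include each of its members in $S$ independently with probability $\rho_g$. Then $P(f\text{ is infeasible})\le P(S\in\Delta_U)$.

*Proof.* The set $R=U\setminus S$ contains unit $i$ with probability $1-2e_i$. Given $R$, the set $S$ is a uniform subset of $R^c$. As in Appendix A, we may generate $T$ by setting it to zero on $R$ and tossing fair coins elsewhere.

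Let $\mathcal H_R$ be the set of infeasible assignments that vanish on $R$. Pajor's lemma [13] says that a family of binary vectors shatters at least as many coordinate sets as it has members, where a set is shattered if every pattern on it occurs. It is thus enough to show that each $S\subseteq R^c$ shattered by $\mathcal H_R$ belongs to $\Delta_{R\cup S}$.

Let $u\in\Sigma$ be supported in $R\cup S$ and nonpositive on $R$. Choose $t\in\mathcal H_R$ with $t_i=1\{u_i>0\}$ on $S$. Then $u_i=(2t_i-1)|u_i|$ for all $i$, so $f(u)\ne0$. □

### B.2. A Parity Lemma

Regard $\Sigma$ as a simplicial complex. For disjoint sets $I,I'$, let $[I,I']$ be the face spanned by the positive coordinate vectors indexed by $I$ and the negative ones indexed by $I'$. A face is *alternating* if its signs alternate as the index increases. It is *positive alternating* if, in addition, the first sign is positive. The next statement is a standard homological form of Fan's lemma [7].

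**Lemma 2.** Let $k\ge1$, and let $Z$ be a simplicial $(2k-1)$-cycle of $\Sigma$ over a field of characteristic two.

(a) The coefficients of $Z$ on alternating faces sum to zero.

(b) Suppose $Z$ is invariant under $u\mapsto-u$, $f$ has no zero on its support, and $2k>r$. Then its coefficients on positive alternating faces sum to zero.

*Proof.* Let $\xi\in H^1(\Sigma/\pm;\mathbb F_2)$ be the class of the double cover. The odd map $u\mapsto(\sum_ii^{\,j}u_i)_{0\le j\le2k-2}$ is a section of $2k-1$ copies of the associated line bundle. By the Vandermonde determinant, it has no zero on faces with fewer than $2k$ vertices. On a face with $2k$ vertices, it has one transversal zero if the face is alternating and none otherwise. So the indicator of alternating faces represents the mod 2 Euler class $\xi^{2k-1}$.

The pullback of $\xi$ to $\Sigma$ is zero, which gives (a). In (b), $Z$ defines a cycle on the quotient of its support, with one cell for each antipodal pair of faces. There $f$ is a nowhere zero section of $r$ copies of the line bundle. Hence $\xi^r=0$ there, and so $\xi^{2k-1}=0$. □

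### B.3. An Algebraic Consequence

Fix $U$. Let $U_g$ be its part in group $g$, and put $N_g=|U_g|$. For the rest of this appendix, the symbols $x_i$, $i\in U$, denote polynomial variables, and $x^I=\prod_{i\in I}x_i$.

Let $\mathbb F$ be the field of rational functions over $\mathbb F_2$ in indeterminates $\theta_{(g,j),i}$, where $1\le j\le N_g$ and $i\in U_g$. The forms
$$y_{g,j}=\sum_{i\in U_g}\theta_{(g,j),i}\,x_i$$
are a basis for the linear forms in each group. Grade $\mathbb F[x]$ by *multidegree*, the list of degrees in the groups. Let $J$ be the ideal generated by the $x^S$ with $S\subseteq U$ and $S\notin\Delta_U$.

The proof of the next lemma uses the idea of anisotropy in characteristic two, due to Papadakis and Petrotou [14]. For a single group, the lemma is essentially the statement in [17, Theorem 8.3] that a complex with vanishing van Kampen class has no generic stress. We need a version with separate coordinates in each group, as in the bipartite rigidity of [9], and we prove it directly.

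**Lemma 3.** Let $k_g$ be integers with $0\le2k_g\le N_g$. Put $k=\sum_gk_g$ and $\Lambda=\{(g,j):j\le2k_g\}$. If $2k>r$, then every form of multidegree $(k_g)$ lies in $J+(y_a:a\in\Lambda)$.

*Proof.* Let $\theta$ be the $\Lambda\times U$ coefficient matrix of the $y_a$. It has $2k$ rows and is zero outside its group blocks. Let $\Omega$ be the space of linear functionals on forms of degree $k$ that vanish on the ideal $(y_a:a\in\Lambda)$. By duality, it suffices to show that any $\omega\in\Omega$ vanishing on $J$ also vanishes on all monomials of multidegree $(k_g)$.

*Step 1: a cycle.* For $\omega,\omega'\in\Omega$, define
$$Z(\omega,\omega')=\sum_{I,I'}\omega(x^I)\,\omega'(x^{I'})\det(\theta_{I\cup I'})\,[I,I'],$$
where the sum is over ordered pairs of disjoint $k$-subsets of $U$, and subscripts select columns. Column order is immaterial in characteristic two. For $|H|=k-1$, the coefficient of $[H,I']$ in the boundary is
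$$\omega'(x^{I'})\;\omega\Big(x^H\sum_{i\in U}\det(\theta_H,\theta_{I'},\theta_i)\,x_i\Big),$$
since terms with a repeated column vanish. Expanding along the last column shows that the inner sum is a linear combination of the $y_a$. So this coefficient is zero. Faces $[I,H]$ are handled in the same way, and $Z(\omega,\omega')$ is a cycle.

Let $B(\omega,\omega')$ be the sum of its coefficients on positive alternating faces. The sum on the other alternating faces is $B(\omega',\omega)$, so Lemma 2(a) gives $B(\omega,\omega')+B(\omega',\omega)=0$. Therefore $Q(\omega)=B(\omega,\omega)$ satisfies
$$Q(\omega+\omega')=Q(\omega)+Q(\omega'),\qquad Q(c\omega)=c^2Q(\omega).\tag{4}$$

*Step 2: a formula for $Q$.* Call a map $\phi:\Lambda\to U$ *even* if all its fibers have even size. We claim that
$$Q(\omega)=\sum_{\phi\text{ even}}\ \prod_{a\in\Lambda}\theta_{a,\phi(a)}\cdot\omega\Big(\prod_{i\in U}x_i^{|\phi^{-1}(i)|/2}\Big)^2.\tag{5}$$
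The right side also satisfies (4). Since $\mathbb F$ is infinite, $\Omega$ is spanned by evaluations at points $\nu\in\ker\theta$. It is enough to check (5) for these.

Each $2k$-subset of $U$ carries exactly one positive alternating face. So for evaluation at $\nu$,
$$Q=\sum_{\phi\text{ injective}}\prod_{a\in\Lambda}\theta_{a,\phi(a)}\nu_{\phi(a)}
=\sum_{\mathcal P}\prod_{M\in\mathcal P}\Big[(-1)^{|M|-1}(|M|-1)!\sum_{i\in U}\prod_{a\in M}(\theta_{a,i}\nu_i)\Big].$$
The second equality is Möbius inversion over the set partitions $\mathcal P$ of $\Lambda$. Blocks of size one contribute zero because $\theta\nu=0$. Blocks of size at least three contribute zero because the factorial is even. Only partitions into pairs remain. On expanding these, only even maps occur, and each even $\phi$ occurs $\prod_i(|\phi^{-1}(i)|-1)!!$ times. This number is odd, which proves (5).

*Step 3: conclusion.* Suppose $\omega$ also vanishes on $J$. Then $Z(\omega,\omega)$ is antipodally invariant and supported on faces $[I,I']$ with $I\in\Delta_U$, where $f$ has no zero. Lemma 2(b) gives $Q(\omega)=0$.

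The nonzero products $\prod_a\theta_{a,\phi(a)}$ in (5) come from maps $\phi$ that preserve groups. They are distinct squarefree monomials in the indeterminates, so they are linearly independent over the subfield of squares of $\mathbb F$. Each accompanying value of $\omega$ is therefore zero. Every monomial of multidegree $(k_g)$ arises from some such $\phi$. □

### B.4. Counting Monomials

For a monomial $y^b=\prod y_{g,j}^{b_{g,j}}$, define
$$k_g(b)=\max\Big\{k\ge0:\ \sum_{j>2k}b_{g,j}\ge k\Big\}.$$
The condition in braces holds exactly for $k\le k_g(b)$, and $2k_g(b)\le N_g$. Call $b$ *good* if $2\sum_gk_g(b)\le r$.

**Lemma 4.** Modulo $J$, each $y^b$ is a linear combination of good monomials of the same multidegree.

*Proof.* We use lexicographic induction on the pair
$$\Big(\sum_gk_g(b),\ \ \sum_g\sum_{j>2k_g(b)}b_{g,j}\Big).$$
Suppose $b$ is not good, and put $k_g=k_g(b)$. Write $y^b=y^{b'}y^{b''}$, where $y^{b'}$ contains the $k_g$ factors of largest index $j$ from each group, counted with multiplicity. All these factors have $j>2k_g$. By maximality of $k_g$, no factor of $y^{b''}$ in group $g$ has $j>2k_g+2$.

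The ideals in Lemma 3 are multigraded. So, modulo $J$, the monomial $y^{b'}$ is a combination of monomials $y^c$ of multidegree $(k_g)$, each having a factor indexed by $\Lambda$. The product $y^cy^{b''}$ has at most $k_g$ factors in group $g$ with $j>2k_g+2$. Hence $k_g(c+b'')\le k_g$ for every $g$. If equality holds for all $g$, the second entry of the pair has strictly decreased. □

*Proof of Proposition 1.* The monomials in $x$ whose support belongs to $\Delta_U$ form a basis of $\mathbb F[x]/J$. By Lemma 4, in each multidegree $(d_g)$ they are no more numerous than the good monomials.

Multiply this inequality by $\prod_g\rho_g^{d_g}(1-\rho_g)^{N_g}$ and sum over multidegrees. Each side becomes a probability for independent exponents $\gamma_{g,j}$ with $P(\gamma_{g,j}=a)=(1-\rho_g)\rho_g^a$. Such an exponent is positive with probability $\rho_g$, so
$$P(S\in\Delta_U\mid U)\le P\Big(2\sum_gk_g(\gamma)\le r\ \Big|\ U\Big).$$
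After averaging over $U$, the $k_g(\gamma)$ are independent. By Lemma 1, it remains to show that $k_g(\gamma)$ has the law of $K_g$.

Fix $g$ and $k\ge1$. The event $k_g(\gamma)\ge k$ says that the last $N_g-2k$ exponents sum to at least $k$. View these as the numbers of successes between failures in Bernoulli$(\rho_g)$ trials, and let $L$ be the time of the $k$th success, independent of $N_g$. There are $L-k$ failures before that time, so
$$P(k_g(\gamma)\ge k)=P(L+k+1\le N_g).$$
(Both events are impossible when $N_g\le2k$.)

Now $P(N_g\ge j)$ is the probability that $j$ independent geometric waiting times with parameter $1-q_g$ sum to at most $n_g$. Also $L$ is a sum of $k$ geometric waiting times with parameter $\rho_g$. A geometric$(\rho_g)$ number of geometric$(1-q_g)$ times sums to a geometric time with parameter $\rho_g(1-q_g)=q_g$.

The displayed probability is thus the chance that $k+1$ geometric$(1-q_g)$ times and $k$ geometric$(q_g)$ times, all independent, sum to at most $n_g$. This is the chance that $n_g$ Bernoulli$(q_g)$ trials contain $0,1,0,\dots,1,0$, with $k$ ones, as a subsequence. That event is $\{K_g\ge k\}$. □

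## APPENDIX C: PROOFS FOR SECTION 4

### C.1. Runs

Take independent Bernoulli trials with parameters $e_1,\dots,e_N$. Let $A$ count the occurrences of the consecutive pattern $10$, and put $a_j=e_j(1-e_{j+1})$. The number $K$ of enclosed runs and the number $C$ of changes satisfy
$$A-1\le K\le A,\qquad |C-2A|\le1.$$
Occurrences at adjacent positions are mutually exclusive, and occurrences at pairwise nonadjacent positions are independent. Hence
$$\mathrm EA=\sum_j a_j,\qquad \operatorname{var}A=\sum_j a_j(1-a_j)-2\sum_j a_ja_{j+1},\tag{6}$$
and $\mathrm E(1+y)^A=\sum_My^{|M|}\prod_{j\in M}a_j$, summed over sets $M$ with no consecutive elements.

This polynomial equals $\prod(1+\lambda^2y)$, where $\lambda$ ranges over the positive eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{a_j}$. So the generating function of $A$ has only real zeros, and $A$ is distributed as a sum of at most $N$ independent Bernoulli variables.

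Now let all parameters equal $q$. Put $v=q(1-q)$ and $h_N=\mathrm E\zeta^A$, where $0<\zeta\le1$. Then $h_0=h_1=1$, $h_N$ is nonincreasing, and
$$h_N=h_{N-1}-(1-\zeta)v\,h_{N-2}\le\{1-(1-\zeta)v\}h_{N-1}.$$
Since $1-(1-\zeta)v\ge\zeta^{v}\ge\zeta^{1/4}$ and $K\ge A-1$, for all $N\ge0$ we have
$$\mathrm E\zeta^K\le\zeta^{-5/4}\{1-(1-\zeta)v\}^N.\tag{7}$$

### C.2. Rounding

Replacing $T_i$ by $1-T_i$ and reversing the $i$th argument of $f$ preserves oddness, feasibility and $v_i$. For the upper bounds we may thus assume every $e_i\le1/2$, so that $\sum_i e_i\le m$.

Let $G=\lceil m^{1/3}\rceil$ and $q_g=g^2/(2G^2)$ for $0\le g\le G$. Independently round each $e_i$ to one of its two neighboring grid points, obtaining $\tilde e_i$ with mean $e_i$. Drawing $T_i$ from Bernoulli$(\tilde e_i)$ leaves the law of $T$ unchanged. For neighboring grid points $a\le e_i\le b$,
$$\operatorname{var}\tilde e_i=(e_i-a)(b-e_i)\le e_i(\sqrt b-\sqrt a)^2=\frac{e_i}{2G^2},
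\qquad\text{so}\qquad\sum_i\operatorname{var}\tilde e_i\le\tfrac12m^{1/3}.\tag{8}$$
We apply Proposition 1 conditionally on $\tilde e$. The group $g=0$ has $K_0=0$, which leaves $G$ groups. Write $\tilde v_i=\tilde e_i(1-\tilde e_i)$.

*Proof of Theorem 2.* Let $\mu=\sum_i\mathrm E\tilde v_i$. By (8), $m-m^{1/3}\le2\mu\le m$. By (7) and independence of the rounding,
$$\mathrm E\zeta^{\sum_g K_g}\le\zeta^{-5G/4}\prod_i\{1-(1-\zeta)\mathrm E\tilde v_i\}\le\zeta^{-5G/4}\exp\{-(1-\zeta)\mu\}.$$
The hypothesis on $r$ gives $2\mu-r-5G/2\ge d$. Take $\zeta=\exp(-\lambda)$ and use $1-\zeta\ge\lambda-\lambda^2/2$. Markov's inequality yields
$$P\Big(2\sum_g K_g\le r\Big)\le\exp(-\lambda d/2+\lambda^2m/4).$$
Choose $\lambda=d/m$. □

*Proof of Theorem 3.* All implied constants are absolute, and we may assume $m$ is large. Note that $m/2\le V\le2m$.

For the upper bound, let $A_g$ count the patterns $10$ in the sequence defining $K_g$. Proposition 1 gives
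$$\Psi_p(e)\le P\Big(2\sum_gA_g\le p+1+2G\Big).$$
Given $\tilde e$, the variable $2\sum_g A_g$ is twice a sum of independent Bernoulli variables. By (6), its mean is $2\sum_i\tilde v_i+O(G)$ and its variance is $4\sum_i\tilde v_i(1-3\tilde v_i)+O(G)$.

For any fixed polynomial $h$, Taylor's theorem and (8) show that $\sum_i\{h(\tilde e_i)-h(e_i)\}$ has mean and variance $O(m^{1/3})$. By Chebyshev's inequality, outside an event of probability $O(m^{-1/3})$, the conditional mean is $m+O(m^{1/3})$ and the conditional variance is $V+O(m^{1/3})$. The Berry–Esseen theorem gives the upper bound with error $O(m^{1/3}/\sqrt m)=O(m^{-1/6})$.

For the lower bound, place the units along the moment curve in increasing order of their original $e_i$. Separation is then the event $C\le p$. Since $\sum_i|e_{i+1}-e_i|\le1$, formula (6) shows that $2A$ has mean $m+O(1)$ and variance $V+O(1)$. Use $|C-2A|\le1$ and the Berry–Esseen theorem again. □

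*Proof of Corollary 2.* Condition on the entire covariate sequences, so that the $e_i$ are the limiting propensity scores. The strong law gives $m/n\to\kappa$. For $0<c<\kappa$, Theorem 2 makes the conditional probability of $D_n\le cn$ exponentially small in $n$. The Borel–Cantelli lemma proves the first claim.

For the second, use the covariates of Example 1, and let $e_\infty$ be the desired quantile function evaluated at $Z$. Then $D_n=\max(1,C)$, with the units sorted by $Z$. As above, $2A$ has conditional mean $m+O(1)$. Hoeffding's inequality for its Bernoulli representation and the Borel–Cantelli lemma give $D_n/n\to\kappa$. □
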